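# A short proof of the pointwise risk bound in deconvolution with unknown error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof, with explicit constants, of the bound of Comte and Lacour on the pointwise mean squared error in density deconvolution. As in their work, the characteristic function of the errors has no zeros and is estimated from an independent noise sample.

**Résumé.** *Une preuve courte de la borne de risque ponctuel en déconvolution avec loi de l'erreur inconnue.* Nous redémontrons de façon élémentaire, avec des constantes explicites, la borne de Comte et Lacour, lorsque la fonction caractéristique des erreurs ne s'annule pas et est estimée à partir d'un échantillon de bruit indépendant.

## 1. Introduction

Suppose that we observe

$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n, \tag{1}$$

together with a pure noise sample $\varepsilon_{-1},\dots,\varepsilon_{-M}$. All the variables $X_j$ and $\varepsilon_j$ are independent. The $X_j$ have density $f$ and the $\varepsilon_j$ have density $f_\varepsilon$. Both densities are unknown, and the target is the value of $f$ at a point $x$.

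The integrated risk in this model was studied by Diggle and Hall [3], Neumann [9] and Johannes [5]. For the pointwise risk, Comte and Lacour [2, Proposition 3.1] obtained a bound valid for all $n$ and $M$, assuming only that the characteristic function of the noise has no zeros. More recently, Johannes and Siebel [8] treated linear functionals in the related multiplicative model.

The proof in [2] compares the estimator with the one available when $f_\varepsilon$ is known. It splits the error into four terms and imports two results. The first is the known-noise variance bound of Butucea and Comte [1], whose double-integral covariance computation is then repeated for a cross term. The second is Neumann's lemma [9, Lemma 2.1] on the truncated reciprocal of an empirical characteristic function. The proofs of that lemma known to us distinguish frequencies according to the size of the characteristic function, and bound the probability of truncation by a deviation inequality.

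This note proves the same bound, for the same estimator and under the same assumption, in two steps that use neither result.

1. One quadratic identity, valid whether or not truncation occurs, replaces Neumann's lemma. There is no division of the frequencies into cases and no probability to estimate.
2. Given the noise sample, the estimator is an ordinary kernel estimator. Its conditional bias and variance are the only terms to bound, so the cross term and the covariance computations disappear.

Several ingredients are borrowed. The first inequality in (6) below is familiar in squared form, see [5, 7]. Conditioning on the noise sample appears in [6, 8], and the two bounds on the variance of a kernel estimator are classical, see for instance [1, 4]. When no truncation occurs, our quadratic identity is the usual second-order expansion of a reciprocal. What we add is its polynomial form, which covers the truncation too, and the resulting proof.

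**Notations.** We write $t^*(u)=\int e^{-iuy}t(y)\,dy$ for the Fourier transform of $t$, and $\|t\|_p$ for its $L^p$ norm, which may be infinite. The density of $Y_1$ is $f_Y$. For a complex random variable $U$, we put $\|U\|_{\mathbb P}=(\mathbb E|U|^2)^{1/2}$. Minkowski's inequality then reads $\|\int U(u)\,du\|_{\mathbb P}\le\int\|U(u)\|_{\mathbb P}\,du$. When $f^*$ is integrable, $f$ denotes the continuous version given by Fourier inversion.

## 2. The estimation procedure

We recall the construction of [2]. By independence, $f_Y^*=f^*f_\varepsilon^*$. This relation determines $f^*$ under the assumption

**(A1)** $f_\varepsilon^*(u)\neq0$ for every $u\in\mathbb R$.

The two samples provide the empirical characteristic functions

$$\hat f_Y^*(u)=\frac1n\sum_{j=1}^n e^{-iuY_j},\qquad \hat f_\varepsilon^*(u)=\frac1M\sum_{j=1}^M e^{-iu\varepsilon_{-j}}.$$

Following [9], $1/f_\varepsilon^*(u)$ is estimated by

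$$q(u)=\begin{cases}1/\hat f_\varepsilon^*(u)&\text{if }|\hat f_\varepsilon^*(u)|\ge M^{-1/2},\\ 0&\text{otherwise.}\end{cases}$$

For a cutoff $m>0$, the estimator of $f(x)$ is

$$\hat f_m(x)=\frac1{2\pi}\int_{-\pi m}^{\pi m}e^{iux}\hat f_Y^*(u)q(u)\,du .$$

We shall use it in the equivalent form

$$\hat f_m(x)=\frac1n\sum_{j=1}^nK(x-Y_j),\qquad K(y)=\frac1{2\pi}\int_{-\pi m}^{\pi m}e^{iuy}q(u)\,du. \tag{2}$$

The kernel $K$ depends only on the noise sample. It is bounded because $|q|\le\sqrt M$, and real because $q(-u)=\overline{q(u)}$.

## 3. The pointwise mean squared error

The bound involves four quantities:

$$B(m)=\frac1{2\pi}\int_{|u|\ge\pi m}|f^*(u)|\,du,\qquad \Delta(m)=\frac1{2\pi}\int_{-\pi m}^{\pi m}\frac{du}{|f_\varepsilon^*(u)|^{2}},$$

$$\Delta^0(m)=\frac1{2\pi}\left(\int_{-\pi m}^{\pi m}\frac{du}{|f_\varepsilon^*(u)|}\right)^2,\qquad \Delta_f^0(m)=\frac1{2\pi}\left(\int_{-\pi m}^{\pi m}\frac{|f^*(u)|}{|f_\varepsilon^*(u)|}\,du\right)^2.$$

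**Proposition 3.1.** *In Model (1), assume (A1). For all $x\in\mathbb R$, $m>0$ and integers $n,M\ge1$,*

$$\mathbb E\big[(\hat f_m(x)-f(x))^2\big]\le 2B(m)^2+\frac{2}{\pi n}\min\big(2\pi\|f_Y\|_\infty\Delta(m),\,\Delta^0(m)\big)+\frac{16}{\pi}\,\frac{\Delta_f^0(m)}{M}. \tag{3}$$

Fourier inversion gives $2\pi\|f_Y\|_\infty\le\|f_Y^*\|_1$. Inserting this in (3) yields exactly Proposition 3.1 of [2], with $C=2/\pi$ and $C'=16/\pi$.

For completeness we also deduce the rates given in [2], by the usual computation. They concern noise densities such that

**(A2)** $|f_\varepsilon^*(u)|\ge k_0(1+u^2)^{-\gamma/2}e^{-b|u|^s}$ for all $u$, where $k_0,b>0$, $s\ge0$, $\gamma\in\mathbb R$, and $\gamma>0$ if $s=0$.

The matching upper bound assumed in [2] is not needed. The density $f$ is taken in

$$\mathcal A_{\delta,r,a}(l)=\Big\{f\text{ density}:\ \int|f^*(u)|^2(1+u^2)^\delta e^{2a|u|^r}du\le l\Big\},$$

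where $a,l>0$, $r\ge0$, $\delta\in\mathbb R$, and $\delta>1/2$ if $r=0$.

**Corollary 3.2.** *Assume (A2) and $f\in\mathcal A_{\delta,r,a}(l)$. For $N=\min(n,M)$ large enough, $\mathbb E[(\hat f_{m_0}(x)-f(x))^2]$ is at most a constant times the rate in Table 1. The constant depends only on the parameters of (A2) and of the class, and on $p$ in the last row.*

| Case | Cutoff $m_0$ | Rate |
|---|---|---|
| $r=0,\ s=0$ | $\min\big(n^{1/(2\delta+2\gamma)},M^{1/\max(2\gamma,2\delta-1)}\big)$ | $n^{-\frac{2\delta-1}{2\delta+2\gamma}}+M^{-\min(1,\frac{2\delta-1}{2\gamma})}(\log M)^{\mathbf 1_{\delta=\gamma+1/2}}$ |
| $r>0,\ s=0$ | $\frac1\pi\Big(\frac{\log n-(1+2(\delta+\gamma)/r)\log\log n}{2a}\Big)^{1/r}$ | $\frac{(\log n)^{(2\gamma+1)/r}}{n}+\frac1M$ |
| $r=0,\ s>0$ | $\frac1\pi\big(\frac{\log N}{2b+1}\big)^{1/s}$ | $(\log n)^{-(2\delta-1)/s}+(\log M)^{-(2\delta-1)/s}$ |
| $r>0,\ s>0$ | $\frac1\pi\big(\frac{\log N}{2b+1}\big)^{1/s}$ | $(\log n)^{-p}+(\log M)^{-p}$, for every $p>0$ |

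*Table 1. Upper bounds on the pointwise risk. As in [2], no exact rate is stated in the last case.*

To see this, put $T=\pi m_0$, which exceeds $2$ for large $N$, and write $\lesssim$ for inequality up to a constant as in the statement. The Cauchy–Schwarz inequality with the weight defining $\mathcal A_{\delta,r,a}(l)$ gives $2\pi\|f_Y\|_\infty\le\|f^*\|_1\lesssim1$ and

$$B(m_0)^2\lesssim\int_T^\infty u^{-2\delta}e^{-2au^r}du\lesssim T^{1-2\delta-r}e^{-2aT^r},\qquad \Delta_f^0(m_0)\lesssim\int_0^T(1+u^2)^{\gamma-\delta}e^{2bu^s-2au^r}du.$$

The estimate of the tail integral follows from l'Hôpital's rule. When $s=0$ we also have $\Delta(m_0)\lesssim T^{2\gamma+1}$. It remains to insert these bounds in (3).

* If $r=s=0$, then $T^{1-2\delta}+T^{2\gamma+1}/n\lesssim n^{-(2\delta-1)/(2\delta+2\gamma)}+M^{-\min(1,(2\delta-1)/(2\gamma))}$. Up to a constant, $\Delta^0_f(m_0)$ is at most $1$, $\log M$ or $M^{1-(2\delta-1)/(2\gamma)}$, according as $\delta$ is greater than, equal to or less than $\gamma+1/2$.
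* If $r>0$ and $s=0$, then $\Delta_f^0(m_0)\lesssim1$, $T$ is of order $(\log n)^{1/r}$, and $e^{-2aT^r}=(\log n)^{1+2(\delta+\gamma)/r}/n$. Hence $B(m_0)^2+\Delta(m_0)/n\lesssim(\log n)^{(2\gamma+1)/r}/n$.
* If $s>0$, then $\Delta_f^0(m_0)\le\Delta^0(m_0)\lesssim T^{2|\gamma|+2}N^{2b/(2b+1)}$, so the last two terms of (3) decrease faster than every power of $1/\log N$. The same holds for $B(m_0)^2$ if $r>0$. If $r=0$, then $B(m_0)^2\lesssim(\log N)^{-(2\delta-1)/s}$.

## 4. Proof of Proposition 3.1

We may assume that $f^*$ is integrable, since otherwise $B(m)=\infty$.

**Step 1: a single frequency.** Fix $u$, and write $\varphi=f_\varepsilon^*(u)$, $z=\hat f_\varepsilon^*(u)$, $q=q(u)$ and $d=\varphi-z$. By the definition of $q$,

$$qz\in\{0,1\},\qquad |q|\le\sqrt M,\qquad |z(1-qz)|\le 1/\sqrt M. \tag{4}$$

Substituting $\varphi=z+d$ gives

$$q\varphi=qz+qd,\qquad \varphi(1-q\varphi)=z(1-qz)+(1-2qz)\,d-q\,d^2. \tag{5}$$

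Put $Z=\sqrt M\,|d|$. Since $|1-2qz|=1$, (4) and (5) show that, for every outcome,

$$|q\varphi|\le1+Z,\qquad \sqrt M\,|\varphi|\,|1-q\varphi|\le1+Z+Z^2. \tag{6}$$

Now $Z=M^{-1/2}|\sum_{j=1}^M\xi_j|$, where the $\xi_j=e^{-iu\varepsilon_{-j}}-\varphi$ are independent and centred, with $\mathbb E|\xi_j|^2\le1$ and $|\xi_j|\le2$. Thus $\mathbb EZ^2\le1$. In the expansion of $\mathbb E|\sum_j\xi_j|^4$, a term vanishes if some index occurs exactly once. This leaves $M$ terms bounded by $4$ and $3M(M-1)$ terms of modulus at most $1$, so $\mathbb EZ^4\le4$. Taking norms in (6), we obtain

$$\|q(u)\|_{\mathbb P}\le\frac{2}{|f_\varepsilon^*(u)|},\qquad \|1-q(u)f_\varepsilon^*(u)\|_{\mathbb P}\le\frac{4}{\sqrt M\,|f_\varepsilon^*(u)|}. \tag{7}$$

**Step 2: conditional bias and variance.** Given the noise sample, (2) is an average of $n$ i.i.d. variables, whose mean and second moment are

$$\mu=\frac1{2\pi}\int_{-\pi m}^{\pi m}e^{iux}q(u)f_\varepsilon^*(u)f^*(u)\,du,\qquad V=\int K(x-y)^2f_Y(y)\,dy.$$

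Therefore

$$\mathbb E\big[(\hat f_m(x)-f(x))^2\big]\le\|f(x)-\mu\|_{\mathbb P}^2+\frac{\mathbb EV}{n}. \tag{8}$$

By Fourier inversion, Minkowski's inequality and (7),

$$\|f(x)-\mu\|_{\mathbb P}\le B(m)+\frac1{2\pi}\int_{-\pi m}^{\pi m}|f^*(u)|\,\|1-q(u)f_\varepsilon^*(u)\|_{\mathbb P}\,du\le B(m)+\left(\frac{8\Delta_f^0(m)}{\pi M}\right)^{1/2}. \tag{9}$$

Since $f_Y$ is a density, $V$ is at most $\|f_Y\|_\infty\|K\|_2^2$ and at most $\|K\|_\infty^2$. We apply Plancherel's formula to the first bound. For the second, we use $\|K\|_\infty\le(2\pi)^{-1}\int_{-\pi m}^{\pi m}|q(u)|\,du$ and Minkowski's inequality. With (7), this gives

$$\mathbb EV\le\frac{\|f_Y\|_\infty}{2\pi}\int_{-\pi m}^{\pi m}\|q(u)\|_{\mathbb P}^2\,du\le4\|f_Y\|_\infty\Delta(m), \tag{10}$$

$$\mathbb EV\le\left(\frac1{2\pi}\int_{-\pi m}^{\pi m}\|q(u)\|_{\mathbb P}\,du\right)^2\le\frac2\pi\Delta^0(m). \tag{11}$$

Inequality (3) follows from (8)–(11) and $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$. ∎
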